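# The Joint Distribution of Polygenic Tests under Repeated Sample Splitting and Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

For polygenic signal detection by repeated sample splitting, Zhao and Sun (2020) approximated the null distribution of a weighted score statistic by a chi-square mixture. Their theorem treats one split with fixed weights, whereas their test combines many splits whose weights are learned from overlapping data. We approximate the joint distribution of all the splits, including selection and weighting, by an explicit Gaussian model. The error bound is uniform over correlation matrices, allows exponentially many candidate variants, and has a constant free of the number of splits. It holds under the null and under local alternatives. The main tool is a new anti-concentration inequality for the set of variants passing a threshold. As an application, we show that sparse selection under weak linkage disequilibrium makes the splits asymptotically independent under the null. The double Cauchy combination of the quadratic statistics then has the correct asymptotic size at every fixed level.

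*Keywords*: Anti-concentration; Gaussian approximation; High dimensional data; Sample splitting; Variable selection.

## 1 Introduction

Genetic effects that are too weak to be found one at a time can often be detected in aggregate. A common strategy selects and weights variants in one half of a sample and tests them in the other (International Schizophrenia Consortium, 2009). Zhao and Sun (2020) repeat the split and combine the p-values by the Cauchy method of Liu and Xie (2020). Their main result, Theorem 2, justifies a chi-square mixture approximation for a single split as the number of tested variants diverges.

A single quadratic form with non-random weights is now well understood; see Xu et al. (2019), Wang and Xu (2022), Huang et al. (2023), Fang and Koike (2024) and Naumov et al. (2026). Cai and Hu (2026) treat maxima of many degenerate U-statistics, again with non-random kernels. Such results apply to one split after conditioning on its training half. For several splits this device fails, because each training half contains testing observations of the others.

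Dependence between splits has been studied in other settings. It can produce non-normal limits (Kim and Ramdas, 2024). Guo and Shah (2025) calibrate aggregated statistics by subsampling, assuming that a limit distribution exists. Fava (2025) proves a central limit theorem when the trained model converges to a limit, which need not happen for a set selected under the null. He and Yan (2026) obtain joint non-normal limits for cross-fitted tests with fixed numbers of folds and features. To our knowledge, no existing result gives the joint distribution after high dimensional selection.

In this paper, we derive that distribution for marginal screening, with no restriction on the correlation matrix. Section 2 describes the test and its Gaussian counterpart, states the joint approximation, and recovers the approximation of Zhao and Sun under weaker assumptions. Section 3 gives two applications, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

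## 2 Methods

### 2.1 Notations

Consider $2n$ independent and identically distributed individuals, $n\ge3$, with outcome $y_i$, genotypes $G_i\in\mathbb R^J$ and covariates $X_i$. The model is $\mathcal G\{E(y_i\mid G_i,X_i)\}=G_i^T\beta+X_i^T\beta_x$, and we test $H_0:\beta=0$. As in the theory of Zhao and Sun, nuisance parameters are treated as known.

Put $\epsilon_i=y_i-\mathcal G^{-1}(X_i^T\beta_x)$, and let $\xi_i$ be the score $\epsilon_iG_i$ with each coordinate scaled to variance one. Write
$$
E\xi_i=n^{-1/2}\mu,\qquad \operatorname{cov}(\xi_i)=\Sigma,\qquad \xi_i^0=\xi_i-E\xi_i .
$$
Thus $\mu=0$ under $H_0$. The correlation matrix $\Sigma$, which reflects linkage disequilibrium (LD), may be singular. Define
$$
\ell=\log(nJ),\qquad b=\max\{\ell^{1/2},(E\|\xi_1^0\|_\infty^3)^{1/3}\}.
$$
All these objects may depend on $n$. We write $\bar\Phi$ for the standard normal survival function.

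### 2.2 The repeated sample splitting test

Let the training sets $I_1,\dots,I_m$ be uniform random subsets of size $n$, drawn independently of each other and of the data. The training and testing scores are
$$
A_s=n^{-1/2}\sum_{i\in I_s}\xi_i,\qquad B_s=n^{-1/2}\sum_{i\notin I_s}\xi_i .
$$
Training sample $s$ yields a selected set $\mathcal M_s$ and rescaled effect estimates $\hat A_s\in\mathbb R^J$. For $\gamma$ in a fixed finite set $\Gamma\subset\{2,4,\dots\}$, let
$$
w_{s\gamma,j}=|\hat A_{sj}|^{\gamma-2}1\{j\in\mathcal M_s\},\qquad R_{s\gamma}=\operatorname{diag}(w_{s\gamma}),\qquad T_{s\gamma}=B_s^TR_{s\gamma}B_s .
$$
Let $\bar F(\cdot\,;R,\Sigma)$ be the survival function of $\sum_j\lambda_j\chi^2_{1j}$, where the $\lambda_j$ are the eigenvalues of $R^{1/2}\Sigma R^{1/2}$ and the $\chi^2_{1j}$ are independent $\chi_1^2$ variables. The p-value of Zhao and Sun is
$$
\hat p_{s\gamma}=\bar F(T_{s\gamma};R_{s\gamma},\hat\Sigma_s),
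$$
where the correlation matrix $\hat\Sigma_s$ is $\Sigma$ or an estimate of it.

We also use a version with the diagonal terms removed, as in Chen and Qin (2010):
$$
p_{s\gamma}=\bar F(T_{s\gamma}-D_{s\gamma};R_{s\gamma},\Sigma),\qquad D_{s\gamma}=n^{-1}\sum_{i\notin I_s}\xi_i^TR_{s\gamma}\xi_i-\operatorname{tr}R_{s\gamma}.
$$
Any p-value whose weights all vanish is set to $1/2$. The two Cauchy combinations, over $\gamma$ and then over $s$, amount to
$$
T_{dc}=\frac1{m|\Gamma|}\sum_{s,\gamma}\cot(\pi p_{s\gamma}),\qquad p_{dc}=\frac12-\frac{\arctan T_{dc}}{\pi}.
$$

### 2.3 A Gaussian model for repeated splitting

Let $W,V_1,\dots,V_m$ be independent $N(0,\Sigma)$ vectors, and put
$$
A_s^*=\mu+\frac{W+V_s}{\sqrt2},\qquad B_s^*=\mu+\frac{W-V_s}{\sqrt2}. \tag{1}
$$
For a threshold $\tau$, define
$$
R^*_{s\gamma}=\operatorname{diag}\big(|A^*_{sj}|^{\gamma-2}1\{|A^*_{sj}|>\tau\}\big),\qquad p^*_{s\gamma}=\bar F(B_s^{*T}R^*_{s\gamma}B_s^*;R^*_{s\gamma},\Sigma),
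$$
and form $p^*_{dc}$ as above. In this model the splits are independent and identically distributed given $W$.

Construction (1) is Gaussian randomization, or data fission (Rasines and Young, 2023; Leiner et al., 2025). Our claim is that it reproduces the joint behaviour of actual splits of non-Gaussian data, even when $J\gg n$.

### 2.4 Asymptotic properties of the p-values

Fix $K\ge3$. Unless stated otherwise, constants $C$ and $c$ depend only on $K$ and $\Gamma$.

**Assumption 1.** $E(u^T\xi_1^0)^4\le K(u^T\Sigma u)^2$ for all $u\in\mathbb R^J$.

**Assumption 2.** $\|\mu\|_\infty\le K\ell^{1/2}$.

**Assumption 3.** There are non-random $\tau\in[1/2,2\ell^{1/2}]$ and $\delta_n,q_n\ge0$ such that, for each split, with probability at least $1-q_n$,
$$
\|\hat A_s-A_s\|_\infty\le\delta_n,\qquad \{j:|A_{sj}|>\tau+\delta_n\}\subset\mathcal M_s\subset\{j:|A_{sj}|>\tau-\delta_n\}.
$$

Assumption 2 allows any number of signals of standardized size up to order $(\log J)^{1/2}$. Assumption 3 holds with $\delta_n=q_n=0$ when marginal scores are thresholded and used as effect estimates. The tolerance $\delta_n$ accommodates other marginal estimates, as well as the random threshold of Section 3.1.

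For $\varphi\in C^3([0,1]^{m|\Gamma|})$, put
$$
|\varphi|_3=\sum_{r=1}^3\sum_{k_1,\dots,k_r}\sup|\partial_{k_1}\cdots\partial_{k_r}\varphi|.
$$
Write $p=(p_{s\gamma})$ and $p^*=(p^*_{s\gamma})$.

**Theorem 1.** *Under Assumptions 1–3, for every $J$, $m$, $\Sigma$ and $\varphi$,*
$$
|E\varphi(p)-E\varphi(p^*)|\le C|\varphi|_3\,\eta_n,\qquad \eta_n=\big(b\ell^7n^{-1/6}+\delta_n\ell^6\big)^{1/36}+q_n. \tag{2}
$$
*If instead both models use the same non-random, nonnegative weights, then the inequality holds with $\eta_n=n^{-1/20}$ under Assumption 1 alone.*

If $E\|\xi_1^0\|_\infty^3$ is bounded, as is natural for bounded standardized genotypes, then score thresholding gives $\eta_n\to0$ whenever $\log J=o(n^{1/45})$. The number of selected variants is unrestricted. For aggregates $\varphi(p)=g\{m^{-1}\sum_s\psi(p_{s\gamma})\}$ with fixed smooth $g$ and $\psi$, the quantity $|\varphi|_3$ is bounded in $m$. The number of splits is then also unrestricted.

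The Cauchy transform is unbounded, but polynomially many splits are still allowed.

**Corollary 1.** *Under $H_0$ and Assumptions 1 and 3, every $g\in C^3([0,1])$ satisfies*
$$
|Eg(p_{dc})-Eg(p^*_{dc})|\le C_g\,m\,\eta_n^{1/7},
$$
*where $C_g$ depends only on $g$, $K$ and $\Gamma$.*

The next theorem restores the diagonal terms and allows $\Sigma$ to be estimated. Define
$$
d_{s\gamma}=\frac{\{\operatorname{tr}(R_{s\gamma}\Sigma)\}^2}{\operatorname{tr}\{(R_{s\gamma}\Sigma)^2\}},\qquad \Delta_s=\max_{j,k}|\hat\Sigma_{s,jk}-\Sigma_{jk}|,
$$
with $0/0=0$. The effective dimension $d_{s\gamma}$ is at most the number of nonzero weights.

**Theorem 2.** *Under Assumption 1, for any nonnegative weights computed from the training sample,*
$$
E|\hat p_{s\gamma}-p_{s\gamma}|\le C\,E\Big[\min\{1,d_{s\gamma}(n^{-1}+\Delta_s^2)\}^{1/8}\Big]. \tag{3}
$$
*Hence Theorem 1 and Corollary 1 hold for the $\hat p_{s\gamma}$ once the largest right side of (3) is added to $\eta_n$.*

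These results contain the uniform approximation in Theorem 2 of Zhao and Sun. Let $\Sigma_g=\operatorname{cov}(G_i)$. Their factor model gives $E(u^TG_i)^4\le C'(u^T\Sigma_gu)^2$ for a constant $C'$, and they assume $E(\epsilon_i^2\mid G_i)>K_1$ and $E(\epsilon_i^4\mid G_i)<K_2$. Under $H_0$ these conditions imply our Assumption 1. They also give
$$
K_1\Sigma_g\preceq\operatorname{cov}(\epsilon_iG_i)\preceq K_2^{1/2}\Sigma_g,
$$
so their Assumption 4 is equivalent to $d_{s\gamma}=o(n)$.

Now take $m=1$, fixed weights and $\hat\Sigma_1=\Sigma$, absorbing the coordinate scales into the weights. Then $p^*_{1\gamma}$ is uniform, so $\hat p_{1\gamma}$ is asymptotically uniform. This is their conclusion
$$
\sup_x\Big|P(T_{1\gamma}\le x)-P\Big(\sum_j\lambda_j\chi^2_{1j}\le x\Big)\Big|\to0 .
$$
The factor model, the vanishing third moment and the convergence of the spectrum are therefore unnecessary. For this special case, comparable conclusions and faster rates appear in the works cited in Section 1. The new content is the joint law with learned weights.

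Two observations drive the proof. First, the remainder in a Lindeberg replacement can be bounded one split at a time, and within a split the weights are independent of the testing data. Second, variants lying close to the threshold carry a negligible share of the variance, whatever the LD structure. Anti-concentration inequalities for maxima and order statistics (Nazarov, 2003; Kozbur, 2021) do not give this, because the variance is a sum over *pairs* of selected variants. Lemma 2 supplies the required inequality.

## 3 Applications

### 3.1 Screening a fixed number of variants

Sure independence screening (Fan and Lv, 2008), one of the rules used by Zhao and Sun, keeps the $J_2$ largest values of $|\hat A_{sj}|$. Let $\bar L=J^{-1}\sum_{j,k}\Sigma_{jk}^2$ be the average LD score.

**Theorem 3.** *Under $H_0$, suppose that $J_2\le J/2$ and*
$$
\bar L\ell^{12}=o(J_2),\qquad b\ell^{13}=o(n^{1/6}),\qquad \|\hat A_s-A_s\|_\infty=o_p(\ell^{-6}).
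$$
*Then this rule satisfies Assumption 3 with $\tau$ defined by $2J\bar\Phi(\tau)=J_2$, and with $\eta_n\to0$.*

### 3.2 Type I error of the double Cauchy test

Cauchy calibration is usually justified only as the level tends to zero. The joint law gives a setting in which it is correct at every level. The LD condition below includes the autoregressive correlation matrices simulated by Zhao and Sun.

**Theorem 4.** *Under $H_0$ and Assumptions 1 and 3, let $m$ be fixed and $\eta_n\to0$. Suppose that*
$$
\max_j\sum_k|\Sigma_{jk}|=O(1),\qquad \tau\to\infty,\qquad J\bar\Phi(\tau)/\tau^4\to\infty .
$$
*Then $(p_{s\gamma})_{s,\gamma}$ converges in distribution to $(u_s)_{s,\gamma}$, where $u_1,\dots,u_m$ are independent and uniform on $(0,1)$. Consequently $P(p_{dc}\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$. The same holds for the $\hat p_{s\gamma}$ if $d_{s\gamma}(n^{-1}+\Delta_s^2)\to0$ in probability for all $s$ and $\gamma$.*

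Applied to $2m$ splits, Theorem 4 shows that two runs of the entire procedure on the *same* null data give asymptotically independent p-values. In this regime, a fixed number of repetitions does not make the null p-value reproducible.

Under strong LD the splits can remain dependent. For example, if all entries of $\Sigma$ equal one, each split with a nonempty selection tests a single normal variable, and these variables have correlation $1/2$. Theorem 1 covers both regimes.

## 4 Discussion

Theorems 1 and 2 reduce the size and local power analysis of the repeated splitting procedure to model (1), which can be simulated from $\mu$ and $\Sigma$. We have not optimized the exponents in (2). The bounds concern absolute error, so they do not address genome-wide significance levels.

Like the theorem we extend, our results concern the quadratic statistics with known nuisance parameters. They do not cover the linear risk score statistic that Zhao and Sun also include in their combination, or selection by distance correlation or penalized regression. Threshold selection is covered for every $\Sigma$, whereas our result for a fixed $J_2$ needs the conditions of Theorem 3.

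## Supplementary Material

### S1 Bounds for one testing sample

For $w\in\mathbb R^J$ and $R=\operatorname{diag}(w)$, define
$$
\kappa^2=\sum_{j,k}\Sigma_{jk}^2|w_jw_k|,\qquad \nu=\sum_j\mu_j^2|w_j|,\qquad \|w\|^2=\kappa^2+\nu^2=\sum_{j,k}H_{jk}|w_jw_k|,
$$
where $H_{jk}=\Sigma_{jk}^2+\mu_j^2\mu_k^2$. The matrix $H$ is positive semidefinite by the Schur product theorem. Its entries are nonnegative and $H_{jj}\ge1$. Hence $\|\cdot\|$ is a norm that is nondecreasing in each $|w_j|$. Moreover,
$$
\operatorname{tr}\{(R\Sigma)^2\}\le\kappa^2,\qquad|\mu^TR\mu|\le\nu,\qquad\mu^TR\Sigma R\mu\le\kappa\nu .
$$
The first two are equalities if $w\ge0$, and the third follows from Cauchy–Schwarz.

Let $Z\sim N(0,\Sigma)$ be independent of everything else, and let $E^\circ$ and $P^\circ$ integrate over $Z$ only. Put $Q^\circ(w)=Z^TRZ-\operatorname{tr}R$. The inequality of Carbery and Wright (2001) states that a nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $P(|f|\le x\|f\|_{L^2})\le Cx^{1/2}$. Thus, for nonzero $w\ge0$,
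$$
\sup_uP\{|Q^\circ(w)-u|\le x\}\le C(x/\kappa)^{1/2}. \tag{S1}
$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, each with mean $n^{-1/2}\mu$ and covariance $\Sigma$, and each satisfying Assumption 1. They need not be identically distributed. Put*
$$
Q(w)=n^{-1}\sum_{i\ne i'}\xi_i^TR\xi_{i'},\qquad Y(w)=Q^\circ(w)-Q(w).
$$

*(i) For all $w$, $\|Y(w)\|_{L^4}\le C\|w\|$ and $\big\|n^{-1}\xi_i^{0T}R\sum_{i'\ne i}\xi_{i'}\big\|_{L^4}\le Cn^{-1/2}\|w\|$.*

*(ii) If $w\ge0$ and $\|w\|=1$, then $P\{|Y(w)|\le\varepsilon\}\le C\varepsilon^{1/3}$ for all $\varepsilon>0$.*

*The bounds on $Y$ also hold with $Q(w)$ replaced by $B^TRB-\operatorname{tr}R$, where $B\sim N(\mu,\Sigma)$.*

*Proof.* Since $K\ge3$, a sum $S$ of $k$ of the $\xi_i^0$ satisfies $E(u^TS)^4\le Kk^2(u^T\Sigma u)^2$. For positive semidefinite $N$, spectral decomposition and Minkowski's inequality give
$$
\|S^TNS\|_{L^2}\le K^{1/2}k\operatorname{tr}(N\Sigma). \tag{S2}
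$$
If $\xi_i^0$ is not a summand of $S$, condition on $S$ and take $N=R\Sigma R$ to obtain $\|\xi_i^{0T}RS\|_{L^4}\le Ck^{1/2}\kappa$. Also, $\|\mu^TRS\|_{L^4}\le C(k\kappa\nu)^{1/2}$. These estimates prove the second bound in (i).

With $S_i=\xi_1^0+\dots+\xi_i^0$,
$$
Q(w)=\frac2n\sum_i\xi_i^{0T}RS_{i-1}+\frac{2(n-1)}{n^{3/2}}\mu^TRS_n+\frac{n-1}n\mu^TR\mu .
$$
Burkholder's inequality gives $\|\sum x_i\|_{L^4}^2\le C\sum\|x_i\|_{L^4}^2$ for martingale differences. Applying it to the first sum and to the spectral expansion of $Q^\circ$, we get
$$
\|Y-EY\|_{L^4}\le C\{\kappa+(\kappa\nu)^{1/2}\},\qquad EY=-(1-n^{-1})\mu^TR\mu .
$$
For the Gaussian version, expanding $B$ about $\mu$ gives the same bound, with $EY=-\mu^TR\mu$. This proves (i).

For (ii), we may assume $\varepsilon\le1/8$. If $\kappa\ge\varepsilon^{1/3}$, condition on $Q(w)$ and use (S1). Otherwise $\nu\ge\sqrt3/2$, so $|EY|>1/2$, while $\operatorname{var}Y\le C\kappa\le C\varepsilon^{1/3}$. Chebyshev's inequality completes the proof. ∎

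### S2 Anti-concentration of the selected set

In Sections S2 and S3, Assumption 2 holds and $\tau\in[1/2,2\ell^{1/2}]$. In particular, $\|(1,\dots,1)\|\le CJ\ell$. For $a\in\mathbb R^J$, define
$$
M_a(u)=\sum_{j,k}H_{jk}1\{|a_j|>u,\ |a_k|>u\},\qquad \rho_\delta(a)=\frac{M_a(\tau-\delta)-M_a(\tau+\delta)}{M_a(\tau-\delta)},
$$
with $0/0=0$. The quantity $M_a(u)$ is either zero or at least one.

**Lemma 2.** *If $A\sim N(\mu,\Sigma)$, then $E\rho_\delta(A)\le C\{(\delta\ell^6)^{1/4}+n^{-1}\}$ for all $\delta>0$.*

*Proof.* Put $\theta=(\delta\ell^6)^{1/4}$ and $t=\theta\ell^{-3/2}$. We may assume $\theta\le1/20$, so that $\delta\le t/2$ and $5t<\tau$. Write $M=M_A$.

*Step 1: a bound with a larger denominator.* We claim that
$$
E\frac{M(\tau-\delta)-M(\tau+\delta)}{M(\tau-4t)}\le\frac{C\delta}t. \tag{S3}
$$
Define
$$
f_j(a)=1\{\big||a_j|-\tau\big|\le\delta\}\frac{\sum_kH_{jk}1\{|a_k|>\tau-\delta\}}{M_a(\tau-4t)},
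$$
$$
\tilde f_j(a)=1\{|a_j|>\tau-2t\}\frac{\sum_kH_{jk}1\{|a_k|>\tau-2t\}}{M_a(\tau-2t)}.
$$
The ratio in (S3) is at most $2\sum_jf_j(A)$, and $\sum_j\tilde f_j\le1$.

Fix $j$. Condition on $A^\perp=A-A_j\Sigma_{\cdot j}$, which is independent of $A_j$, and put $a(y)=A^\perp+y\Sigma_{\cdot j}$. For $y\in[\tau-\delta,\tau+\delta]$ and $y'\in[\tau,\tau+t]$, we have $\|a(y)-a(y')\|_\infty\le3t/2$. Comparing numerators and denominators gives $f_j\{a(y)\}\le\tilde f_j\{a(y')\}$.

The densities of $A_j$ at $y$ and $y'$ have ratio at most $\exp\{2t(\tau+1+\|\mu\|_\infty)\}\le C$. The same statements hold on the reflected intervals. Integrating over $y$ and averaging over $y'$ yields $Ef_j(A)\le C(\delta/t)E\tilde f_j(A)$. Summing over $j$ proves (S3).

*Step 2: a convex function.* To compare the two denominators, we must exclude a large jump of $M$ near $\tau$. Let
$$
h(x)=x-2+(2+x)e^{-x}\quad(x\ge0),\qquad h(x)=0\quad(x<0).
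$$
Then $h$ is $C^2$ and convex, with $h''(x)=xe^{-x}$ for $x\ge0$. It satisfies $0\le h'\le1$ and $h(1)>1/10$. For an absolute constant $C_0$,
$$
h'\le C_0h''+h/20. \tag{S4}
$$
Indeed, $h\ge20$ on $[22,\infty)$, and $h'(x)\le x^2/2\le11e^{22}h''(x)$ on $[0,22]$.

Write $A_j=\mu_j+z_j^Tg$, where $g$ is standard normal and the $z_j$ are unit vectors. For signed indices $\alpha=(j,\pm)$, put $A_\alpha=\pm A_j$, $z_\alpha=\pm z_j$ and $H_{\alpha\alpha'}=H_{jj'}$. The enlarged matrix is again positive semidefinite with nonnegative entries. Define
$$
h_\alpha=h\{(A_\alpha-u)/t\},\qquad \Psi(g,u)=\Big(\sum_{\alpha,\alpha'}H_{\alpha\alpha'}h_\alpha h_{\alpha'}\Big)^{1/2}.
$$
As a function of $u$, $\Psi$ is convex, decreases from infinity to zero, and has negative derivative wherever it is positive. So for each $\lambda>0$, the equation $\Psi(g,u)=\lambda$ has a unique solution $F=F_\lambda(g)$. It is $C^2$ by the implicit function theorem.

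At $u=F$, let $h'_\alpha$ and $h''_\alpha$ be the derivatives of $h$ at $(A_\alpha-F)/t$. Put $k_\alpha=\sum_{\alpha'}H_{\alpha\alpha'}h_{\alpha'}$ and $\Theta=\sum_\alpha k_\alpha h'_\alpha>0$. Then
$$
\sum_\alpha k_\alpha h_\alpha=\lambda^2,\qquad-\partial_u\Psi=\frac{\Theta}{t\lambda},\qquad\sum_\alpha k_\alpha h'_\alpha(z_\alpha-\nabla F)=0 .
$$
Thus $\nabla F$ is a convex combination of the $z_\alpha$. Taking the divergence of the last identity gives, for the Laplacian $\Delta F$,
$$
t\Theta\,\Delta F=\sum_\alpha k_\alpha h''_\alpha|z_\alpha-\nabla F|^2+\sum_{\alpha,\alpha'}H_{\alpha\alpha'}h'_\alpha h'_{\alpha'}(z_\alpha-\nabla F)^T(z_{\alpha'}-\nabla F).
$$
The second sum is nonnegative because $H$ is positive semidefinite. Hence $\Delta F\ge0$. If $\Theta\ge\lambda^2/10$, then (S4) gives $\sum k_\alpha h''_\alpha\ge\Theta/(2C_0)$, and so
$$
\Delta F\ge\frac{(1-|\nabla F|)^2}{2C_0t}. \tag{S5}
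$$

We now integrate by parts, in the spirit of Nazarov (2003). Take a smooth nondecreasing $\psi:\mathbb R\to[1,2]$ with $\psi'\ge1/(10t)$ on $[\tau-5t,\tau]$. Then
$$
E\{\psi'(F)|\nabla F|^2+\psi(F)\Delta F\}=E\{\psi(F)g^T\nabla F\}\le2E\|A-\mu\|_\infty\le C\ell^{1/2}.
$$
The identity follows by a cutoff argument, since the field $\psi(F)\nabla F$ is bounded and has nonnegative divergence. Consider the event
$$
\mathcal E_\lambda=\{F_\lambda\in[\tau-5t,\tau],\ \Theta\ge\lambda^2/10\}.
$$
On it, (S5) and $x^2+(1-x)^2\ge1/2$ show that the integrand on the left is at least $c/t$. Therefore $P(\mathcal E_\lambda)\le Ct\ell^{1/2}$.

*Step 3: large jumps are unlikely.* Put $a_0=(K+2)\ell^{1/2}$, so that $P(\|A\|_\infty>a_0)\le2/n$. Let $M_0=\max\{1,M(\tau)\}^{1/2}$, and suppose that
$$
\|A\|_\infty\le a_0,\qquad M(\tau-4t)^{1/2}>40a_0M_0/t. \tag{S6}
$$
Then $\Psi(g,\tau)\le a_0M_0/t$, whereas
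$$
\Psi(g,\tau-5t)\ge h(1)M(\tau-4t)^{1/2}>4a_0M_0/t.
$$
Choose the integer $i\ge1$ with $M_0\le2^{i-1}<2M_0$, and put $\lambda=2^ia_0/t$. Then $\tau-5t\le F_\lambda<F_{\lambda/2}\le\tau$. Convexity in $u$ gives $-\partial_u\Psi(g,F_\lambda)\ge\lambda/(10t)$, so $\mathcal E_\lambda$ occurs. Since $M_0\le CJ\ell$, at most $C\ell$ values of $i$ are possible. Hence (S6) has probability at most $Ct\ell^{3/2}$.

If $M(\tau-\delta)>0$, then $M_0^2\le M(\tau-\delta)$. So, outside the two exceptional events, $\rho_\delta(A)$ is at most $(40a_0/t)^2$ times the ratio in (S3). Consequently
$$
E\rho_\delta(A)\le C(\ell\delta t^{-3}+t\ell^{3/2}+n^{-1})\le C(\theta+n^{-1}).\qquad∎
$$

### S3 Smoothing and replacement

We use Lindeberg's method (see Chatterjee, 2006). In a smooth function $f$ of the $\xi_i$, replace the arguments in turn by independent $N(n^{-1/2}\mu,\Sigma)$ vectors. At step $i$, let $f_i(t)$ be the value of $f$ when its $i$th argument is $n^{-1/2}\mu+tx$. Here $x$ is either $\xi_i^0$ or its centred Gaussian replacement, and in both cases $E\|x\|_\infty^3\le Cb^3$.

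The Taylor terms at $t=0$ of orders zero to two have the same expectations for both choices of $x$. The total change in $Ef$ is therefore at most the sum over $i$ of $\sup_{0\le t\le1}E|f_i'''(t)|$, maximized over the two choices.

Write $\partial_x^r$ for the $r$th derivative in direction $x$. In particular, if $|\partial_x^rf|\le C(L\|x\|_\infty)^r$ for $r=1,2,3$ and some $L>0$, then
$$
|Ef(A_s)-Ef(A_s^*)|\le C(Lb)^3n^{-1/2}. \tag{S7}
$$

Fix $0<\delta\le1/20$, and put $\omega=4\ell/\delta$ and $\zeta=e^{-\omega\delta}=(nJ)^{-4}$. For $u>0$, define
$$
\chi_u(y)=\frac1{1+e^{-\omega(y-u)}}+\frac1{1+e^{\omega(y+u)}}.
$$
This function lies in $(0,1]$, decreases in $u$, and satisfies
$$
(1-\zeta)1\{|y|>u+\delta\}\le\chi_u(y)\le1\{|y|>u-\delta\}+2\zeta. \tag{S8}
$$

Call a positive function $f$ on $\mathbb R^J$ *regular* if $|\partial_x^rf|\le C(\omega\|x\|_\infty)^rf$ for $r=1,2,3$. This parallels the derivative bounds for the smooth maximum in Chernozhukov et al. (2013). Each map $a\mapsto\chi_u(a_j)$ is regular. Positive linear combinations preserve regularity with the same constant. Products of two functions and fixed real powers preserve it with a new constant.

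**Lemma 3.** $E\rho_\delta(A_s)\le C\{(\delta\ell^6)^{1/4}+(\omega b)^3n^{-1/2}\}$.

*Proof.* Apply $\chi_u$ coordinatewise, and set
$$
\tilde\rho(a)=1-\frac{\|\chi_{\tau+2\delta}(a)\|^2+n^{-2}}{\|\chi_{\tau-2\delta}(a)\|^2+n^{-2}}.
$$
The ratio is regular and at most one, so (S7) applies to $\tilde\rho$ with $L=\omega$. By (S8),
$$
(1-\zeta)M_a(u+\delta)^{1/2}\le\|\chi_u(a)\|\le M_a(u-\delta)^{1/2}+Cn^{-3}.
$$
It follows that
$$
\rho_\delta-C/n\le\tilde\rho\le\rho_{3\delta}+C/n .
$$
Indeed, the left inequality is trivial if $M_a(\tau-\delta)=0$. The right one holds if $M_a(\tau-3\delta)=0$, because then $\tilde\rho\le Cn^{-4}$. In the remaining cases the relevant denominator $M_a$ is at least one, and the inequalities follow from the preceding display. Now apply (S7) and Lemma 2. ∎

### S4 Proof of Theorem 1

Let $\eta=\eta_n-q_n$. We may assume $\eta\le1/2$. Choose
$$
\varepsilon=\eta^3,\qquad\delta=\eta^{32}\ell^{-6}\ge\delta_n .
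$$
Then $\omega bn^{-1/6}\le4\eta^4$. Lemmas 2 and 3 give
$$
E\rho_\delta(A_s)+E\rho_\delta(A_s^*)\le C\eta^8. \tag{S9}
$$

Let $Y_s$ be the variable $Y$ of Lemma 1 for testing sample $s$. For nonzero weights, $p_{s\gamma}=P^\circ\{Y_s(w_{s\gamma})>0\}$, which is unchanged when the weights are rescaled. Take a smooth nondecreasing $\vartheta$ that equals zero on $(-\infty,-1]$ and one on $[1,\infty)$, with $\vartheta(0)=1/2$. Put
$$
\Pi_s(w)=E^\circ\vartheta\{Y_s(w)/\varepsilon\}.
$$
Let $\varrho$ be smooth and even, equal to $|y|$ for $|y|\ge1/2$, and valued in $[1/4,1/2]$ elsewhere. Suppressing $\gamma$ in the weights, define
$$
\tilde w_j(a)=\varrho(a_j/\tau)^{\gamma-2}\chi_\tau(a_j),\qquad v(a)=\frac{\tilde w(a)}{\{\|\tilde w(a)\|^2+n^{-2}\}^{1/2}},\qquad\tilde p_{s\gamma}=\Pi_s\{v(A_s)\}.
$$
Every $v_j$ is regular and $\|v\|\le1$. By monotonicity of the norm,
$$
\|\partial_x^rv\|\le C(\omega\|x\|_\infty)^r\qquad(r=1,2,3). \tag{S10}
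$$

*Step 1: smoothing the p-values.* Write $w=\tau^{2-\gamma}w_{s\gamma}$ and $\bar w=w/\|w\|$, with $\bar w=0$ if $w=0$. Conditioning on the training sample, Lemma 1(ii) gives $E|p_{s\gamma}-\Pi_s(\bar w)|\le C\varepsilon^{1/3}$.

Abbreviate $\rho=\rho_\delta(A_s)$, $M=M_{A_s}$ and $\tilde w=\tilde w(A_s)$. We claim that, on the event in Assumption 3,
$$
\|\bar w-v(A_s)\|\le C(\delta+n^{-1}+\rho^{1/2}). \tag{S11}
$$
There are three kinds of coordinates.

- If $|A_{sj}|>\tau+\delta$, then $w_j\ge1$ and $|w_j-\tilde w_j|\le C(\delta+\zeta)w_j$.
- If $|A_{sj}|\le\tau-\delta$, then $w_j=0$ and $\tilde w_j\le2\zeta$.
- On the remaining coordinates, $w_j$ and $\tilde w_j$ are at most $C$. The indicator vector of these coordinates has squared norm at most $M(\tau-\delta)-M(\tau+\delta)$.

If $M(\tau-\delta)=0$, then $w=0$ and $\|v\|\le n\|\tilde w\|\le Cn^{-2}$. If $\rho>1/2$, then (S11) is trivial. Otherwise $\|w\|\ge1$ and $M(\tau-\delta)\le2M(\tau+\delta)\le2\|w\|^2$, so
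$$
\|w-\tilde w\|\le C(\delta+n^{-1}+\rho^{1/2})\|w\|.
$$
Since $\|\bar w-v\|\le(2\|w-\tilde w\|+n^{-1})/\|w\|$, the claim follows.

The map $w\mapsto Y_s(w)$ is linear and independent of the training sample. Lemma 1(i), (S9) and (S11) therefore give
$$
E|p_{s\gamma}-\tilde p_{s\gamma}|\le C\varepsilon^{1/3}+q_n+C\varepsilon^{-1}(\delta+n^{-1}+\eta^4)\le C\eta_n .
$$
Define $\tilde p^*_{s\gamma}$ in the same way in model (1), using $A_s^*$ and the Gaussian version of $Y$. The same argument gives $E|p^*_{s\gamma}-\tilde p^*_{s\gamma}|\le C\eta$. Thus smoothing changes each expectation in (2) by at most $C|\varphi|_3\eta_n$.

*Step 2: replacing the observations.* Condition on the splits and apply Lindeberg's method to $\varphi(\tilde p)$. Fix the replacement step $i$ and a split $s$.

If $i\in I_s$, then only $A_s$ depends on $t$, and it moves in direction $n^{-1/2}x$. Conditionally on the training sample and on $x$, Lemma 1(i) and (S10) give
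$$
\|Y_s(\partial_t^rv)\|_{L^4}\le C(\omega\|x\|_\infty n^{-1/2})^r .
$$
If $i\notin I_s$, then $v(A_s)$ is independent of the testing sample, and $Y_s(v)$ is affine in $t$. By the second bound of Lemma 1(i), its slope has $L^4$ norm at most $Cn^{-1/2}$.

In both cases, the chain rule and the inequalities of Jensen and Hölder yield
$$
E|\partial_t^r\tilde p_{s\gamma}|^{3/r}\le C(\omega b/\varepsilon)^3n^{-3/2}\qquad(r=1,2,3).
$$
With $k,k',k''$ ranging over the pairs $(s,\gamma)$,
$$
\partial_t^3\varphi(\tilde p)=\sum\varphi_{kk'k''}\,\partial_t\tilde p_k\,\partial_t\tilde p_{k'}\,\partial_t\tilde p_{k''}+3\sum\varphi_{kk'}\,\partial_t^2\tilde p_k\,\partial_t\tilde p_{k'}+\sum\varphi_k\,\partial_t^3\tilde p_k .
$$
Hölder's inequality bounds each product regardless of the dependence between splits. Summing over the $2n$ replacements gives an error of at most
$$
C|\varphi|_3(\omega b/\varepsilon)^3n^{-1/2}\le C|\varphi|_3\eta^3 .
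$$

*Step 3: passing to model (1).* The observations are now Gaussian. For fixed $w\ge0$, the diagonal term $n^{-1}\sum_{i\notin I_s}\xi_i^TR\xi_i-\operatorname{tr}R$ has mean $\nu/n$ and variance at most $C\|w\|^2/n$. We may therefore replace $Q(w)$ by $B_s^TRB_s-\operatorname{tr}R$ in every split, at a total cost of $C|\varphi|_3\varepsilon^{-1}n^{-1/2}$.

Now $W=(A_s+B_s-2\mu)/\sqrt2$ does not depend on $s$, and it is independent of the vectors $V_s=(A_s-B_s)/\sqrt2$. This is model (1), except that for $s\ne s'$,
$$
\operatorname{cov}(V_s,V_{s'})=c_{ss'}\Sigma,\qquad c_{ss'}=2|I_s\cap I_{s'}|/n-1.
$$
The hypergeometric variance formula gives $Ec_{ss'}^2=1/(2n-1)$.

Interpolate by multiplying all these cross-covariances by $t\in[0,1]$. Along the path, $A_s$ and $B_s$ remain independent $N(\mu,\Sigma)$ vectors for each $s$. Let $g_{s\gamma}$ be the gradient of the smoothed p-value with respect to $V_s$. By Gaussian integration by parts, the derivative of $E\varphi$ along the path is
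$$
\frac12\sum_{s\ne s'}\sum_{\gamma,\gamma'}c_{ss'}\,E\big(\varphi_{s\gamma,s'\gamma'}\;g_{s\gamma}^T\Sigma g_{s'\gamma'}\big).
$$
For an independent $x\sim N(0,\Sigma)$,
$$
E(g_{s\gamma}^T\Sigma g_{s\gamma})=E(g_{s\gamma}^Tx)^2\le C\varepsilon^{-2}\Big[E\{Y_s(\partial_xv)\}^2+E\{x^T\operatorname{diag}(v)B_s\}^2\Big]\le C(\omega b/\varepsilon)^2 .
$$
Here the first term is bounded by Lemma 1 and (S10), and the second by $E(\kappa^2+\kappa\nu)\le2$, with $\kappa$ and $\nu$ evaluated at $v$. Cauchy–Schwarz and averaging over the splits bound the interpolation error by
$$
C|\varphi|_3(\omega b/\varepsilon)^2n^{-1/2}\le C|\varphi|_3\eta.
$$
This proves (2).

For non-random weights, use the constant vector $v=\bar w$. Step 1 then costs $C|\varphi|_3\varepsilon^{1/3}$. All derivatives of $v$ vanish, so Steps 2 and 3 cost $C|\varphi|_3\varepsilon^{-3}n^{-1/2}$ and use only Assumption 1. Take $\varepsilon=n^{-3/20}$. ∎

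### S5 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $a=\eta_n^{1/7}$, which we may assume is below $1/4$. Take a smooth $\psi$ on $[0,1]$ that equals $\cot(\pi x)$ on $[a,1-a]$ and satisfies $|\psi^{(r)}|\le Ca^{-r-1}$ for $r\le3$. Replacing the cotangent by $\psi$ turns $g(p_{dc})$ into a function $\varphi(p)$ with $|\varphi|_3\le C_ga^{-6}$.

Under $H_0$ and given $A_s^*$, each $p^*_{s\gamma}$ is either uniform or equal to $1/2$. Applying Theorem 1 to a smooth cutoff gives
$$
P(p_{s\gamma}\notin[a,1-a])\le4a+Ca^{-3}\eta_n.
$$
By a union bound, the total error is at most $C_g\{m(a+a^{-3}\eta_n)+a^{-6}\eta_n\}\le C_gma$. ∎

*Proof of Theorem 2.* Condition on the training sample and drop subscripts. We may assume $\|w\|=1$. Then $d\ge1$ and $\operatorname{tr}R=d^{1/2}\kappa$. By (S2),
$$
\|D\|_{L^2}\le C(n^{-1/2}\operatorname{tr}R+\nu/n)\le C(d/n)^{1/2}.
$$
Put $p'=\bar F(T;R,\Sigma)$. Since $|p'-p|\le P^\circ(|Y|\le|D|)$, Lemma 1(ii) and Markov's inequality give
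$$
E|p'-p|\le C\{\varepsilon^{1/3}+\varepsilon^{-1}(d/n)^{1/2}\}.
$$
Choosing $\varepsilon=(d/n)^{3/8}$ bounds this by $C(d/n)^{1/8}$.

Next, condition on all the data. Let $\hat\lambda_j$ and $\lambda_j$ be the ordered eigenvalues of $R^{1/2}\hat\Sigma R^{1/2}$ and $R^{1/2}\Sigma R^{1/2}$. They have equal sums, because $\hat\Sigma$ and $\Sigma$ both have unit diagonal. The Hoffman–Wielandt inequality gives
$$
\sum_j(\hat\lambda_j-\lambda_j)^2\le\Delta^2(\operatorname{tr}R)^2=d\Delta^2\kappa^2.
$$
Couple the two mixtures through the same chi-square variables. By Chebyshev's inequality and (S1), for every $x>0$,
$$
|\hat p-p'|\le2d\Delta^2x^{-2}+Cx^{1/2}.
$$
Optimizing over $x$ gives $|\hat p-p'|\le C(d\Delta^2)^{1/5}$. Both differences are also at most one, and (3) follows. ∎

### S6 Proof of Theorem 3

The definition of $\tau$ gives $0.67<\tau\le(2\log J)^{1/2}$. Choose $\delta$ with $\delta\ell^6\to0$ slowly enough that
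$$
\frac{\bar L}{\delta^2J_2}\to0,\qquad\frac{b\ell}{\delta^2n^{1/6}}\to0,\qquad P(\|\hat A_s-A_s\|_\infty>\delta)\to0 .
$$
Let $N(u)$ and $N^*(u)$ count the coordinates of $A_s$ and $A^*_s$ that exceed $u$ in absolute value. A centred even function has no Hermite component of degree below two, so
$$
\operatorname{cov}(1\{|A^*_{sj}|>u\},1\{|A^*_{sk}|>u\})\le2\bar\Phi(u)\Sigma_{jk}^2 .
$$
Hence $\operatorname{var}N^*(u)\le\bar L\,EN^*(u)$.

The normal hazard rate exceeds $1/2$ on $[0,\infty)$. Thus $EN^*(\tau+\delta)\le e^{-\delta/2}J_2$ and $EN^*(\tau-\delta)\ge e^{\delta/2}J_2$. By Chebyshev's inequality, with probability tending to one,
$$
N^*(\tau+\delta)\le e^{-\delta/3}J_2,\qquad N^*(\tau-\delta)\ge e^{\delta/3}J_2 .
$$

Put
$$
\Xi_\pm(a)=\delta^{-1}\log\Big\{J_2^{-1}\sum_j\chi_{\tau\pm2\delta}(a_j)\Big\}.
$$
By (S8), $\Xi_+(A^*_s)\le-1/4$ and $\Xi_-(A_s^*)\ge1/4$ with probability tending to one. The sums inside the logarithms are regular, so (S7) applies to smooth step functions of $\Xi_\pm$ with $L=\omega/\delta$. Its error tends to zero. Hence $\Xi_+(A_s)\le-1/8$ and $\Xi_-(A_s)\ge1/8$ with probability tending to one.

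On that event, for large $n$, (S8) gives $N(\tau+3\delta)<J_2<N(\tau-3\delta)$. If also $\|\hat A_s-A_s\|_\infty\le\delta$, the $J_2$th largest $|\hat A_{sj}|$ lies in $(\tau-4\delta,\tau+4\delta]$. Assumption 3 therefore holds with $\delta_n=5\delta$ and $q_n\to0$, and $\eta_n\to0$. ∎

### S7 Proof of Theorem 4

By Theorems 1 and 2, it suffices to work in model (1), and we drop the stars. Here constants may also depend on the bound for the absolute row sums of $\Sigma$. That bound gives $\|\Sigma\|_{\rm op}\le C$ and $\sum x_j^2\le\|x\|^2\le C\sum x_j^2$. Put $J_\tau=2J\bar\Phi(\tau)$.

Take a smooth even $\psi$ with values in $[0,1]$, equal to zero on $[0,\tau]$ and one on $[\tau+\tau^{-2},\infty)$, with $|\psi'|\le2\tau^2$. Define
$$
x_s=(\psi(A_{sj}))_j,\qquad N_s=\operatorname{diag}(x_s),\qquad\sigma^2=E\|x_s\|^2,\qquad U_s=\frac{B_s^TN_sB_s-\operatorname{tr}N_s}{\sqrt2\,\sigma}.
$$

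*Reduction to the $U_s$.* Given $|A_{sj}|>\tau$, the variable $\tau(|A_{sj}|-\tau)$ is stochastically smaller than a standard exponential variable and has uniformly bounded density. It follows that
$$
\sigma^2\asymp J_\tau,\qquad E\|\tau^{2-\gamma}w_{s\gamma}-x_s\|^2=o(J_\tau).
$$
The Gaussian Poincaré inequality gives
$$
\operatorname{var}\|x_s\|^2\le CE\sum_j\psi'(A_{sj})^2(Hx_s)_j^2\le C\tau^4J_\tau=o(\sigma^4).
$$
The eigenvalues of $N_s\Sigma$ are bounded and $\sigma\to\infty$. By Lyapunov's theorem, the conditional law of $Q^\circ(x_s)/(\sqrt2\sigma)$ given $A_s$ tends to $N(0,1)$ in probability.

Replacing $x_s$ by $\tau^{2-\gamma}w_{s\gamma}$ changes both this reference variable and $U_s$ by $o(1)$ in $L^2$. Hence $p_{s\gamma}-\bar\Phi(U_s)\to0$ in probability. It remains to prove that $(U_s)\to N(0,I_m)$ in distribution.

*Joint normality.* Let $f=\exp(\mathrm i\sum_st_sU_s)$. Fix $s$, and condition on $A_s$ and on the $V_{s'}$ with $s'\ne s$, all of which are independent of $B_s$. Note that
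$$
A_{s'}=\frac{A_s+B_s}2+\frac{V_{s'}}{\sqrt2},\qquad B_{s'}=\frac{A_s+B_s}2-\frac{V_{s'}}{\sqrt2}.
$$
Gaussian integration by parts in $B_s$ gives
$$
E(U_sf)=\frac{\mathrm i}{\sqrt2\,\sigma}\sum_{s'}t_{s'}E\big(f\,B_s^TN_s\Sigma\nabla_{B_s}U_{s'}\big).
$$

The term with $s'=s$ is $\mathrm it_sE(f\,B_s^TN_s\Sigma N_sB_s/\sigma^2)$. Given $A_s$, this quadratic form has mean $\|x_s\|^2$ and variance at most $C\|x_s\|^2$. The term is therefore $\mathrm it_sEf+o(1)$.

For $s'\ne s$,
$$
|\partial U_{s'}/\partial B_{sk}|\le C\tau^2\sigma^{-1}1\{|A_{s'k}|>\tau\}(1+B_{s'k}^2).
$$
The correlation of $A_{sj}$ and $A_{s'k}$ is at most $1/2$ in absolute value. If both exceed $\tau$ in absolute value, then their sum or difference exceeds $2\tau$ in absolute value. Hence
$$
P(|A_{sj}|>\tau,\ |A_{s'k}|>\tau)\le2e^{-2\tau^2/3}.
$$
By Hölder's inequality with exponents $10/9$ and $10$, the term indexed by $s'$ is bounded in absolute value by
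$$
C|t_{s'}|\,\tau^2\sigma^{-2}J\,e^{-3\tau^2/5}\le C|t_{s'}|\,\tau^3e^{-\tau^2/10}\to0 .
$$

Thus $\partial Ef/\partial t_s=-t_sEf+o(1)$ for each $s$, uniformly on compact sets. Integrating along rays from the origin gives $Ef\to\exp(-\sum_st_s^2/2)$, which proves the joint limit.

Finally, $T_{dc}$ converges in distribution to $m^{-1}\sum_s\cot(\pi u_s)$. This is an average of independent standard Cauchy variables, so it is standard Cauchy, and $p_{dc}$ is asymptotically uniform. ∎
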